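# Multiple offers per client in budgeted product targeting: Tight bounds on the set-covering gap and on approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the product targeting problem with a budget for each product and a limit of at least $M$ offers for each client, but without fixed costs, minimum quantities or a hurdle rate. This is the generalized assignment problem in which every item may be used in at least $M$ bins. Suppose that the costs of the offers of any one product differ by a factor of at most $\rho$. We give a randomized algorithm, polynomial in the input length and $M$, whose expected loss is a fraction

$$O\left(M^{-3/4}+\frac{\sqrt{\min\{\rho,M\}}}{M}\right)$$

of the LP bound of the set-covering formulation. Independent rounding guarantees only $O(M^{-1/2})$. For all $M\ge2$ and $\rho\ge1+M^{-1/2}$, we prove an integrality gap and an NP-hardness result that match our bound up to an absolute constant factor. For integer costs of at most $\Delta$, the loss is $O(\sqrt{\min\{\Delta,M\}}/M)$, which is tight in both senses once $\Delta$ and $M$ exceed an absolute constant.

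*Keywords:* Direct marketing campaign; Generalized assignment; Set-covering formulation; Integrality gap; Non-approximability; Discrepancy

## 1. Introduction

A firm that plans a direct-marketing campaign has to decide which clients will be offered which products. Each product has its own budget, and the products compete for clients because each client may be contacted only a limited number of times. Cohen [5] studies campaigns with one offer per client. Talla Nobibon, Leus and Spieksma [16] allow several offers per client, and solve a set-covering formulation by branch-and-price. In their experiments, the LP bound of this formulation is often within one percent of the optimum, and instances with generous contact limits appear easier than instances with tight ones. Their worst-case results, however, are negative.

These observations raise two questions. How much easier does the problem become when clients may receive many offers? And can any efficiently computable bound be substantially better than the set-covering bound in the worst case? We answer both questions for the model that consists of the budgets and the contact limits. Section 5 shows that our guarantee fails when the fixed costs or the minimum-quantity commitments of [16] are added.

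With one offer per client, our problem is the generalized assignment problem (GAP), and the set-covering relaxation is known as the configuration LP. Fleischer et al. [7] obtain a fraction $1-1/e$ of its value by drawing one column per product independently, and Feige and Vondrák [6] improve this ratio by a small constant. With $M$ offers per client, independent rounding keeps a fraction $1-M^Me^{-M}/M!\approx1-1/\sqrt{2\pi M}$, as follows from the correlation gap computed by Yan [17]. Barman, Fawzi and Fermé [2] show that this ratio is NP-hard to improve for the related multi-coverage problem. To our knowledge, no better order than $M^{-1/2}$ has been established for arbitrary profits and budgets, even when all costs lie between 1 and 2.

For small integer costs, the closest work is by Nguyen and Vohra [12]. They round fractional allocations while exceeding the supplies by an amount that is linear in the size of the exchanges between neighboring bundles. Discrepancy theory has been used to round the configuration LP of bin packing, for instance by Hoberg and Rothvoss [10]. Neither approach applies directly to our setting. Costs depend on both the client and the product, and two columns can differ in arbitrarily many clients while every feasible mixture of them loses profit.

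The contributions of this paper are threefold:

1. A rounding algorithm that respects all budgets and contact limits and has expected relative loss $O(M^{-3/4})$ whenever the cost ratio $\rho$ is at most $\sqrt M$.
2. Matching bounds, up to absolute constants, on the integrality gap and on the approximability for all $M\ge2$ and $\rho\ge1+M^{-1/2}$. In this range, the worst-case error of the set-covering bound has the best order possible in polynomial time, unless P = NP.
3. The corresponding result for integer costs. For costs in $\{1,2,3\}$, the values used in [16], the loss is $O(1/M)$.

The remainder of the text is organized as follows. Section 2 gives the formulation and states the main results. Section 3 describes the algorithm and Section 4 the lower bounds. The other business constraints are discussed in Section 5, and Section 6 concludes. The longer proofs are in the appendices.

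## 2. Basic formulation

There are $n$ products and $m$ clients. Offering product $j$ to client $i$ has a cost $c_{ij}>0$ and a net profit $q_{ij}$, which is $p_{ij}-c_{ij}$ in the notation of [16]. Client $i$ is *eligible* for product $j$ if $q_{ij}>0$, and only such offers are considered. Product $j$ has budget $B_j$, and client $i$ may receive at most $M_i$ offers, where $M_i$ is an integer. The *budgeted targeting problem* is

$$\text{maximize}\ \sum_{i,j}q_{ij}x_{ij}\quad\text{subject to}\quad\sum_ic_{ij}x_{ij}\le B_j\ \ \forall j,\qquad\sum_jx_{ij}\le M_i\ \ \forall i,\qquad x_{ij}\in\{0,1\}.\tag{1}$$

A feasible solution is a *campaign*, and $z_{OP}$ denotes the optimal profit. The LP relaxation of (1) does not become accurate as the limits grow. With one product, two clients, unit costs and profits, and budget $2-\varepsilon$, its value is $2-\varepsilon$ while $z_{OP}=1$.

A *column* of product $j$ is a possibly empty set of eligible clients whose total cost is at most $B_j$. Let $\mathcal S_j$ be the set of these columns. The LP relaxation of the set-covering formulation is

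$$\begin{aligned}z_{LP}=\max\ &\sum_j\sum_{S\in\mathcal S_j}\Big(\sum_{i\in S}q_{ij}\Big)z_{Sj}\\ \text{subject to}\ &\sum_j\sum_{S\in\mathcal S_j:\,i\in S}z_{Sj}\le M_i\ \ \forall i,\qquad\sum_{S\in\mathcal S_j}z_{Sj}=1\ \ \forall j,\qquad z\ge0.\end{aligned}\tag{2}$$

**Definition 1.** An instance has *spread* at most $\rho$ if $c_{ij}\le\rho\,c_{i'j}$ whenever $i$ and $i'$ are both eligible for $j$.

The spread places no restriction on profits or budgets, and it does not compare the costs of different products. We define

$$g(M,\rho)=M^{-3/4}+\frac{\sqrt{\min\{\rho,M\}}}{M}.$$

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that the following holds for the instances of (1) with spread at most $\rho$ and $M_i\ge M$ for all $i$.*

*(a) A randomized algorithm, polynomial in the input length and $M$, finds a campaign with expected profit at least $(1-C_1\,g(M,\rho))\,z_{LP}$.*

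*(b) For every fixed integer $M\ge2$ and every fixed $\rho\ge1+M^{-1/2}$, it is NP-hard to distinguish instances with $z_{OP}=z_{LP}$ from instances with $z_{OP}\le(1-C_2\,g(M,\rho))\,z_{LP}$, even when $z_{LP}$ is given. Instances of the second kind exist.*

**Theorem 2.** *For the instances of (1) with costs in $\{1,\dots,\Delta\}$ and $M_i\ge M$ for all $i$, statement (a) holds with $\sqrt{\min\{\Delta,M\}}/M$ in place of $g(M,\rho)$. So does statement (b), provided that $\Delta$ and $M$ are at least an absolute constant.*

When $\rho=1$, the budgets are cardinality constraints, (1) is a transportation problem and $z_{OP}=z_{LP}$. Table 1 shows how the gap develops as the spread increases.

**Table 1.** Worst-case value of $1-z_{OP}/z_{LP}$ for $M\ge2$.

| Spread | Gap |
|---|---|
| $\rho=1$ | $0$ |
| $1+M^{-1/2}\le\rho\le\sqrt M$ | $\Theta(M^{-3/4})$ |
| $\max\{2,\sqrt M\}\le\rho\le M$ | $\Theta(\sqrt\rho/M)$ |
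| $\rho\ge M$ | $\Theta(M^{-1/2})$ |

Throughout, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $a^+=\max\{a,0\}$ and $v(F)=\sum_{i\in F}v_i$. The Euclidean norm is $\|\cdot\|$, and $\|Z\|_8=(\mathbb EZ^8)^{1/8}$ for a random variable $Z$.

## 3. A rounding algorithm

The first subsection recalls two known rounding procedures. The second reduces the rounding of (2) to a halving step, which the next two subsections carry out. The last subsection combines the estimates.

### 3.1. Two rounding procedures

**Lemma 1** (Bansal, Dadush, Garg and Lovett [1]). *Given vectors $v_1,\dots,v_N$ of norm at most 1, one can sample signs $\epsilon\in\{-1,1\}^N$ in polynomial time such that $Y=\sum_k\epsilon_kv_k$ satisfies $\mathbb E\,e^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$. In particular, $\|\langle\theta,Y\rangle\|_8=O(\|\theta\|)$.*

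By reversing all signs with probability $1/2$, we ensure that $\epsilon$ and $-\epsilon$ have the same distribution.

A family of sets is *laminar* if any two members are disjoint or nested. The next result follows from total unimodularity; see Budish et al. [3].

**Lemma 2.** *Given $y\in[0,1]^E$ and two laminar families on $E$, one can sample $Y\in\{0,1\}^E$ in polynomial time such that $\mathbb EY=y$ and $|Y(F)-y(F)|\le1$ for every member $F$ of either family.*

### 3.2. Reduction to a halving step

**Definition 2.** A *$\tau$-fold campaign* is a list of $\tau$ columns for each product such that client $i$ belongs to at most $\tau M_i$ of the listed columns. Its *value* is the total profit of these columns divided by $\tau$.

**Proposition 1.** *From a feasible solution of (2) with value $z$, one can sample a $\tau$-fold campaign with expected value at least $(1-2/\sqrt{\tau M})\,z$.*

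**Proof.** See Appendix A. □

For $\tau=1$, this is independent rounding. We instead start with $\tau$ close to $M$ and halve $\tau$ repeatedly, in the manner of Lovász, Spencer and Vesztergombi [11].

Consider a $2\tau$-fold campaign of value $Q$, and put $\mu_i=\tau M_i$ and $\mu=\tau M$. Group the columns of each product arbitrarily into $\tau$ pairs. Pair $t$ consists of columns $A_t$ and $A'_t$, and we write $c_{it}$ and $q_{it}$ for the costs and profits of its product. Define

$$x_t=\tfrac12(\mathbf 1_{A_t}+\mathbf 1_{A'_t}),\qquad\ell_i=\sum_tx_{it},\qquad w_i=\frac2{\mu_i}\sum_tq_{it}x_{it}.$$

Then $\ell_i\le\mu_i$ and $\sum_iw_i\mu_i=2Q$.

**Definition 3.** An *$\eta$-halving* consists of a random column $S_t\subseteq A_t\cup A'_t$ for each pair $t$ such that, with $X_i=|\{t:i\in S_t\}|$,

$$\Pr[i\in S_t]\ge(1-\eta)\,x_{it}\quad\text{for all }i,t,\tag{3}$$

$$\mathbb E\sum_iw_i(X_i-\ell_i)^+\le\eta\sum_iw_i\mu_i.\tag{4}$$

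**Lemma 3.** *An $\eta$-halving yields a $\tau$-fold campaign with expected value at least $(1-3\eta)Q$.*

**Proof.** Let client $i$ keep only its $\mu_i$ most profitable offers. Every $t$ with $i\in A_t\cup A'_t$ has $x_{it}\ge1/2$, so at most $\mu_i$ such pairs have $q_{it}>w_i$. Hence each deleted offer is worth at most $w_i$. The number of deleted offers is $(X_i-\mu_i)^+\le(X_i-\ell_i)^+$. By (3) and (4), the expected remaining profit is at least $(1-\eta)\sum_{i,t}q_{it}x_{it}-\eta\sum_iw_i\mu_i=(1-3\eta)\sum_{i,t}q_{it}x_{it}$. □

Here and in the identity $\sum_iw_i\mu_i=2Q$, profits are measured in units of $\tau$, so that $Q=\sum_{i,t}q_{it}x_{it}$. Conditions (3) and (4) do not depend on this choice of unit.

### 3.3. Halving for arbitrary costs

Scale the costs and budget of each product so that its eligible costs lie in $[1,\rho]$. Set

$$\sigma=\big\lceil\max\{\mu^{1/4},\sqrt\rho\}\big\rceil,\qquad b=\lceil\sigma^{3/2}\rceil.$$

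We aim for an overload of order $\sigma$ per client, which costs a fraction $\sigma/\mu$ of the profit. If the two columns of each pair differ in $O(\sigma^2)$ clients, Lemma 1 achieves this by choosing one column from each pair.

For pairs with larger differences, we set aside a random reserve containing a fraction $1/\sigma$ of them. The reserve stays fractional and absorbs the imbalance caused by the others. Making a reserve pair integral afterwards costs one offer out of $\sigma^2$. The total loss is thus of order $\sigma/\mu+\sigma^{-3}$, which explains the exponent $3/4$. Setting aside a random reserve is in the spirit of the absorbing method of Rödl, Ruciński and Szemerédi [13].

#### 3.3.1. Heads, tails and blocks

Let $U_t$ be the symmetric difference of $A_t$ and $A'_t$. Pair $t$ is *short* if $|U_t|\le4\sigma^2$, *long* if $|U_t|>4\sigma^3$, and *medium* otherwise.

The *head* of a medium pair consists of the $2\sigma^2$ most expensive clients in $U_t$. The head of a long pair consists of the $2\sigma^3$ most expensive ones. The rest of $U_t$ is the *tail* $T_t$, so that $|T_t|>2\sigma^2\ge2\rho$.

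Sort the head by non-increasing cost and cut it into consecutive *couples*. With a couple $\kappa=(i,i')$ we associate the vector

$$a_\kappa=\tfrac12(\mathbf 1_{\{i\}}-\mathbf 1_{\{i'\}})-\frac{c_{it}-c_{i't}}{2\,c_t(T_t)}\,\mathbf 1_{T_t}.$$

Adding $a_\kappa$ or $-a_\kappa$ to $x_t$ selects one member of the couple and leaves the total cost unchanged.

For a medium pair, divide the tail into the cost classes $[2^r,2^{r+1})$. Sort each class by non-increasing $w_i$ and cut it into consecutive groups of exactly $b$ clients, leaving fewer than $b$ clients at the end. Every group except the last of its class is a *block*, and the group that follows a block is its *successor*. Let $R_t$ be the union of the blocks of pair $t$, with $R_t=\emptyset$ for the other pairs.

Finally, write $d_t=\frac12(\mathbf 1_{A_t}-\mathbf 1_{A'_t})=d'_t+d''_t$, where $d''_t$ is the restriction of $d_t$ to $R_t$.

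#### 3.3.2. The procedure

For a block $\beta$ of pair $t$, let $\Pi_\beta$ be the orthogonal projection of $\mathbb R^m$ onto the vectors that are supported on $\beta$ and orthogonal to $c_t$.

**Halving step**

1. Declare every long pair *fluid*, and declare each medium pair fluid independently with probability $1/\sigma$. All other pairs are *rigid*.
2. Choose a sign $\epsilon_t$ for each rigid pair and a sign $\epsilon_\kappa$ for each couple of a fluid pair. To do so, apply Lemma 1, after scaling by an absolute constant, to the vectors
$$\big(d'_t/\sigma,\ d''_t/b,\ e_t\big)\qquad\text{and}\qquad\big(a_\kappa/\sigma,\ 0,\ 0\big),\tag{5}$$
where $e_t$ is the unit vector indexed by $t$.
3. Set $y_t=x_t+\epsilon_td_t$ for rigid pairs. For fluid pairs, set $y_t=x_t+\sum_\kappa\epsilon_\kappa a_\kappa$, summing over the couples of $t$.
4. Let $\mathcal B$ be the collection of all blocks of fluid pairs. Compute
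$$D=\sum_{t\text{ rigid}}\epsilon_td''_t,\qquad L=\sigma I+\sum_{\beta\in\mathcal B}\Pi_\beta,\qquad\varphi=L^{-1}D,\qquad\xi_\beta=-\Pi_\beta\varphi.$$
5. For each $\beta\in\mathcal B$, belonging to pair $t$, let $\hat\xi_\beta$ be $\xi_\beta$ with every coordinate truncated to $[-\frac1{12},\frac1{12}]$. Let $r_\beta$ be the multiple of the indicator vector of the successor of $\beta$ for which $\langle c_t,\hat\xi_\beta+r_\beta\rangle=0$. Add $\hat\xi_\beta+r_\beta$ to $y_t$.
6. Round the entries $y_{it}$ by Lemma 2. The first laminar family contains, for each client, the set of all entries of that client. The second contains all prefixes of each fluid tail, sorted by non-increasing cost. Let $S_t$ be the set of clients selected for pair $t$.
7. For each fluid pair, delete from $S_t$ one selected head client, chosen uniformly at random.

Appending unit vectors as in (5) is a device of Harshaw et al. [9]. Rounding in order of cost, as in Step 6, goes back to Shmoys and Tardos [14].

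**Proposition 2.** *The halving step runs in polynomial time and produces an $\eta$-halving with $\eta=O(\mu^{-3/4}+\sqrt\rho/\mu)$.*

**Proof.** See Appendix B. □

### 3.4. Halving for integer costs

With small integer costs, the difference between two columns splits into small independent exchanges, and no reserve is needed.

**Proposition 3.** *If all costs lie in $\{1,\dots,\Delta\}$, an $\eta$-halving with $\eta=O(\sqrt\Delta/\mu)$ can be sampled in time polynomial in $\Delta$ and the size of the $2\tau$-fold campaign.*

**Proof.** See Appendix C. □

### 3.5. Proof of part (a) of Theorems 1 and 2

The pricing problem of (2) is a knapsack problem. Hence a solution of value at least $(1-1/M)z_{LP}$ can be computed in time polynomial in the input length and $M$, by the ellipsoid argument of [7]. The limits $M_i$ appear only in the dual objective, so the approximate separation oracle is the same as for GAP.

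If $\rho>M$ in Theorem 1, or $\Delta>M$ in Theorem 2, Proposition 1 with $\tau=1$ gives the result.

Otherwise, apply Proposition 1 with $\tau=2^K\in[M,2M)$, losing a fraction of at most $2/M$. Then perform $K$ halving steps, with $\mu=2^kM$ for $k=K-1,\dots,0$. By Lemma 3 and Proposition 2, their total expected relative loss is at most

$$\sum_{k\ge0}O\left((2^kM)^{-3/4}+\frac{\sqrt\rho}{2^kM}\right)=O(g(M,\rho)).$$

With Proposition 3, the corresponding sum is $O(\sqrt\Delta/M)$. The outcome is a 1-fold campaign, which is a feasible solution of (1). □

## 4. Non-approximability

Both terms of $g(M,\rho)$ arise from one balancing problem. We first establish its hardness and then encode it in two ways.

### 4.1. A balancing problem

For a matrix $G\in\{0,\pm1\}^{m_0\times n_0}$, define

$$A_j=\{i:G_{ij}=1\},\qquad A'_j=\{i:G_{ij}=-1\},\qquad P_i=\{j:G_{ij}=1\}.$$

**Proposition 4.** *There are absolute constants $\gamma>0$ and $\Gamma\ge64$ with the following property. Fix an integer $k\ge1$, and consider matrices $G$ such that*

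- *the rows come in opposite pairs, each row has $4k$ non-zero entries, and each $|P_i|$ is even;*
- *$s_j:=|A_j|=|A'_j|$ lies in $[64k,\Gamma k]$ for each $j$.*

*It is NP-hard to distinguish the following two cases, both of which occur.*

*YES: some $y\in\{-1,1\}^{n_0}$ satisfies $y(P_i)=0$ for all $i$, and hence $Gy=0$.*

*NO: every $y\in\{-1,1\}^{n_0}$ satisfies $\sum_i(Gy)_i^+\ge\gamma\,m_0\sqrt k$.*

**Proof.** See Appendix D. The argument adapts the construction of Charikar, Newman and Nikolov [4]. □

In both encodings, each row of $G$ is a client and each column of $G$ is a *main product*. Each main product also has one *private client*, who is eligible for no other product. A *filler* for client $i$ is a product with budget 1 whose only eligible client is $i$, at cost 1. All contact limits equal $M$.

### 4.2. Nearly equal costs

Let $M\ge2$ and $k=\lfloor\sqrt M\rfloor$, so that $2k\le M$. Main product $j$ has budget $s_j(s_j+1)$. The clients in $A_j$ cost $s_j+1$, while the clients in $A'_j$ and the private client cost $s_j$. No other client is eligible. Each row client has $M-2k$ fillers, and the profit of every offer equals its cost.

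The spread is at most $1+1/(64k)\le1+M^{-1/2}$. A main product can exhaust its budget in only two ways: with $A_j$, or with $A'_j$ and the private client.

**Proposition 5.** *For these instances, $z_{LP}$ equals the sum of all budgets. In the YES case, $z_{OP}=z_{LP}$. In the NO case, $z_{OP}\le(1-\Omega(M^{-3/4}))\,z_{LP}$.*

**Proof.** See Appendix E. □

### 4.3. Widely different costs

Let $\min\{\Delta,M\}\ge\Gamma$ and $k=\lfloor\min\{\Delta,M\}/\Gamma\rfloor$. Main product $j$ has budget $s_j$. The clients in $A_j$ have cost 1 and profit 2, and the private client has cost and profit $s_j\le\Delta$. No other client is eligible. Row client $i$ has $M-|P_i|/2$ fillers, each with profit 2.

**Proposition 6.** *For these instances, $z_{LP}=\sum_i(2M+|P_i|/2)$. In the YES case, $z_{OP}=z_{LP}$. In the NO case, $z_{OP}\le(1-\Omega(\sqrt k/M))\,z_{LP}$.*

**Proof.** See Appendix F. □

Propositions 4 and 6 prove part (b) of Theorem 2. For part (b) of Theorem 1, put $\Delta=\lfloor\rho\rfloor$. If $\min\{\Delta,M\}<\Gamma$, then $g(M,\rho)=O(M^{-3/4})$ and Proposition 5 suffices. Otherwise, we use whichever of Propositions 5 and 6 gives the larger gap, and this gap is $\Omega(g(M,\rho))$. This completes the proofs of both theorems.

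## 5. Extensions

The model of [16] also contains fixed costs, minimum-quantity commitments and a hurdle rate. We discuss these in turn.

With fixed costs, the rate $M^{-3/4}$ is lost even when all variable costs are equal. In the construction of Section 4.3, take $k=\lfloor M/2\rfloor$, remove the private clients and give main product $j$ the fixed cost $s_j$. Leaving a product out of the campaign now plays the role of choosing its private client. Both optimal values decrease by $\sum_js_j$, and $z_{LP}$ remains positive. The calculation in Appendix F therefore gives a relative gap of $\Omega(M^{-1/2})$.

With minimum quantities, there is no guarantee at all in terms of $M$ and $\rho$. Take $n>M$ products and one client, with limit $M$, for each set of $M+1$ products. An offer has unit profit. It costs 1 if the product belongs to the client's set, and 2 otherwise. Let the budget and the minimum quantity of each product both equal $\binom{n-1}{M}$. A product in the campaign must then go to all its cheap clients, so at most $M$ products can be used. The relaxation can use every product with weight $M/(M+1)$, and thus $z_{OP}/z_{LP}\le(M+1)/n$.

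Linear requirements can, however, be carried over in expectation.

**Proposition 7.** *Let $x^*_{ij}=\sum_{S\ni i}z_{Sj}$ for a feasible solution $z$ of (2), and let $\theta=1-C_1\,g(M,\rho)\ge0$. Under the assumptions of Theorem 1, there is a probability distribution over campaigns that makes each offer $(i,j)$ with probability exactly $\theta x^*_{ij}$.*

**Proof.** The convex hull of the campaigns is closed under decreasing coordinates within the non-negative orthant. If $\theta x^*$ were outside this hull, a non-negative profit vector would separate it from the hull. Replacing the profits of the eligible offers by this vector does not increase the spread, so this contradicts Theorem 1(a). □

Under this distribution, the expected volume of each product is $\theta$ times its LP volume, and the ratio of expected revenue to expected variable cost is that of the LP solution. We make no claim that an individual campaign meets a minimum quantity or a hurdle rate.

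## 6. Summary and conclusions

For product targeting with budgets and contact limits, we have determined the order of the set-covering gap and of the best polynomial-time guarantee, for all $M\ge2$ and $\rho\ge1+M^{-1/2}$. Slightly unequal costs already cause a relative loss of order $M^{-3/4}$. This order does not change until the spread reaches $\sqrt M$, and the rate of independent rounding is best possible only when the spread is of order $M$ or more.

We have not optimized the constants, so the results do not give numerical guarantees for limits as small as those tested in [16]. They do show that larger contact limits make the budgeted problem easier to approximate, and that the set-covering formulation captures this effect while the basic relaxation does not. Two questions for further research are the leading constants in Table 1 and the practical value of a fractional reserve within branch-and-price.

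## Appendix A. Proof of Proposition 1

For each product, draw $\tau$ columns independently according to the weights $z_{Sj}$. If client $i$ occurs in more than $\mu_i=\tau M_i$ drawn columns, keep it in a uniformly random $\mu_i$ of them. A subset of a column is a column, so we obtain a $\tau$-fold campaign.

Condition on one particular draw containing $i$. The number $Z$ of other draws containing $i$ is a sum of independent indicators, with mean and variance at most $\mu_i$. The probability that $i$ is deleted from this draw is

$$\mathbb E\,\frac{(Z+1-\mu_i)^+}{Z+1}\le\frac{1+\mathbb E|Z-\mathbb EZ|}{\mu_i}\le\frac{1+\sqrt{\mu_i}}{\mu_i}\le\frac2{\sqrt{\tau M}}.\qquad\square$$

## Appendix B. Proof of Proposition 2

The procedure consists of sorting, solving one linear system, and one call to each of Lemmas 1 and 2, so it runs in polynomial time.

### B.1. The vectors (5) have bounded norm

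A short pair has $\|d'_t\|\le\sigma$. A medium pair has at most $1+\log_2\rho\le1+2\log_2\sigma$ cost classes, and fewer than $2b$ clients of each class lie outside the blocks. Hence

$$|U_t\setminus R_t|\le2\sigma^2+2b(1+2\log_2\sigma)=O(\sigma^2),$$

so $\|d'_t\|=O(\sigma)$. Moreover, $\|d''_t\|\le\frac12\sqrt{4\sigma^3}\le b$. For a couple,

$$\|a_\kappa\|^2\le\frac12+\frac{\rho^2}{4|T_t|}\le\frac12+\frac{\sigma^2}8\le\sigma^2.$$

Step 2 is therefore well defined.

Let $D'=\sum_{t\text{ rigid}}\epsilon_td'_t+\sum_\kappa\epsilon_\kappa a_\kappa$, and let $K_i$ be the number of medium pairs with $i\in R_t$. The number $K_i$ is not random, and $K_i\le2\ell_i\le2\mu_i$. Conditionally on Step 1, Lemma 1 applied to the three parts of (5) gives

$$\|D'_i\|_8=O(\sigma),\qquad\|\langle\theta,D\rangle\|_8=O(\sigma^{3/2}\|\theta\|)\ \ \forall\theta,\qquad\|D_i\|_8=O(\sqrt{K_i}).\tag{6}$$

The last estimate holds because $D_i$ is a sum of at most $K_i$ terms $\pm\epsilon_t/2$.

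### B.2. Each $S_t$ is a column

A rigid pair has $S_t=A_t$ or $S_t=A'_t$. Consider a fluid pair. After Step 3, the vector $y_t$ is integral outside the tail, and exactly one member of each couple is selected. Entries outside $U_t$ never change, so $S_t\subseteq A_t\cup A'_t$.

Since couples are consecutive in cost order, their cost differences sum to at most $\rho$. Step 3 therefore moves each tail entry away from $1/2$ by at most $\rho/(2|T_t|)\le1/4$.

A block and its successor have the same size and lie in the same cost class. The entries of $r_\beta$ are therefore at most $2\cdot\frac1{12}$ in absolute value. A tail client lies in at most one block and at most one successor of its pair, so Step 5 moves its entry by at most $\frac1{12}+\frac16=\frac14$. Hence $y_t\in[0,1]^m$.

Steps 3 and 5 preserve cost, so $\langle c_t,y_t\rangle=\langle c_t,x_t\rangle$ is within the budget. Let $c_{(1)}\ge\dots\ge c_{(N)}$ be the tail costs, and put $c_{(N+1)}=0$. Let $\delta_r\le1$ be the change that Step 6 makes to the sum of the first $r$ tail entries. The cost changes by

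$$\sum_{r=1}^N(c_{(r)}-c_{(r+1)})\,\delta_r\le c_{(1)}.$$

Every head client costs at least $c_{(1)}$, so Step 7 restores feasibility.

### B.3. Condition (3)

Fix the outcome of Step 1. After Step 5, the vector $y_t-x_t$ is an odd function of the signs, because truncation to a symmetric interval is odd and all other operations are linear. The signs are symmetrically distributed, so $\mathbb Ey_t=x_t$. Step 6 preserves expectations.

In Step 7, a head client of a medium pair is deleted with overall probability $\frac1\sigma\cdot\frac12\cdot\frac1{\sigma^2}$. For a long pair, the probability is $\frac12\cdot\frac1{\sigma^3}$. Both equal $\sigma^{-3}x_{it}$, so (3) holds for every $\eta\ge\sigma^{-3}$.

### B.4. Condition (4)

The equation $L\varphi=D$ says that $D+\sum_\beta\xi_\beta=\sigma\varphi$. After Step 5, therefore,

$$\sum_t(y_t-x_t)=D'+\sigma\varphi+\sum_{\beta\in\mathcal B}(\hat\xi_\beta-\xi_\beta+r_\beta).$$

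Let $f_{\beta i}=(|\xi_{\beta i}|-\frac1{12})^+$ be the truncation error. Since $\xi_\beta$ has zero cost, the cost of $r_\beta$ equals that of $\xi_\beta-\hat\xi_\beta$. Costs within a class differ by a factor of at most 2, so $\sum_i|r_{\beta i}|\le2\sum_{i\in\beta}f_{\beta i}$. No weight in the successor exceeds a weight in $\beta$, and thus

$$\sum_iw_i|r_{\beta i}|\le2\sum_{i\in\beta}w_if_{\beta i}.$$

Step 6 changes the total of each client by at most 1, and Step 7 only decreases it. We conclude that

$$\sum_iw_i(X_i-\ell_i)^+\le\sum_iw_i\Big(1+|D'_i|+\sigma|\varphi_i|+3\sum_{\beta\in\mathcal B:\,i\in\beta}f_{\beta i}\Big).\tag{7}$$

We first estimate the last two terms conditionally on Step 1. Let $k_i$ be the number of blocks in $\mathcal B$ that contain $i$. Let $u_\beta$ be the restriction of the cost vector to $\beta$, normalized to length 1. Then $0\le u_{\beta i}\le2/\sqrt b$. For $i\in\beta$ we have

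$$\xi_{\beta i}=-\varphi_i+\alpha_{\beta i},\qquad\text{where}\quad\alpha_{\beta i}=u_{\beta i}\langle u_\beta,\varphi\rangle=u_{\beta i}\langle L^{-1}u_\beta,D\rangle.$$

The matrix $L$ is symmetric, is determined by Step 1, and has all eigenvalues at least $\sigma$. Hence $\|L^{-1}u_\beta\|\le1/\sigma$, and (6) gives

$$\|\alpha_{\beta i}\|_8=O\big(b^{-1/2}\sigma^{3/2}\sigma^{-1}\big)=O(\sigma^{-1/4}).$$

Row $i$ of the system $L\varphi=D$ reads $(\sigma+k_i)\varphi_i=D_i+\sum_{\beta\ni i}\alpha_{\beta i}$. Put $\psi_i=D_i/(\sigma+k_i)$. By the triangle inequality and (6),

$$\|\varphi_i-\psi_i\|_8=O(\sigma^{-1/4}),\qquad\|\xi_{\beta i}+\psi_i\|_8=O(\sigma^{-1/4}),\qquad\|\psi_i\|_8=O\Big(\frac{\sqrt{K_i}}{\sigma+k_i}\Big).$$

Furthermore,

$$f_{\beta i}\le\big(|\psi_i|-\tfrac1{24}\big)^++\big(|\xi_{\beta i}+\psi_i|-\tfrac1{24}\big)^+\le24\,\psi_i^2+24^7(\xi_{\beta i}+\psi_i)^8.$$

Still conditionally on Step 1, it follows that

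$$\mathbb E|\varphi_i|=O\Big(1+\frac{\sqrt{K_i}}{\sigma+k_i}\Big),\qquad\mathbb E\sum_{\beta\ni i}f_{\beta i}=O\Big(\frac{K_i}{\sigma+k_i}+\frac{k_i}{\sigma^2}\Big).\tag{8}$$

We now average over Step 1. The variable $k_i$ is binomial with parameters $K_i$ and $1/\sigma$. Thus $\mathbb Ek_i=K_i/\sigma$ and $\mathbb E[1/(1+k_i)]\le\sigma/(K_i+1)$, which gives

$$\mathbb E\,\frac1{\sigma+k_i}\le\min\Big\{\frac1\sigma,\frac\sigma{K_i+1}\Big\}\le\frac1{\sqrt{K_i+1}}.$$

The two bounds in (8) therefore average to $O(1)$ and $O(\sigma+K_i\sigma^{-3})$. Substituting in (7) and using $K_i\le2\mu_i$, we obtain

$$\mathbb E\sum_iw_i(X_i-\ell_i)^+=O\Big(\frac\sigma\mu+\frac1{\sigma^3}\Big)\sum_iw_i\mu_i.$$

By the choice of $\sigma$, the factor in parentheses is $O(\mu^{-3/4}+\sqrt\rho/\mu)$. □

## Appendix C. Proof of Proposition 3

We use a standard fact: a zero-sum list of non-zero integers in $[-\Delta,\Delta]$ splits into zero-sum parts of at most $2\Delta$ terms. To see this, order the list by taking a positive term when the partial sum is non-positive, and a negative term otherwise. All partial sums then lie among the $2\Delta$ integers in $(-\Delta,\Delta]$. If there are more than $2\Delta$ terms, two of the first $2\Delta+1$ partial sums coincide. Remove the terms between them and repeat.

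For pair $t$, assume that $A'_t$ costs at least as much as $A_t$. List the costs of $A_t\setminus A'_t$ with positive signs and those of $A'_t\setminus A_t$ with negative signs. Add dummy terms $+1$ until the sum is zero. Split the list as above, and discard the dummies.

In each part, the clients from $A_t$ cost at most as much as those from $A'_t$. Hence $A_t\cap A'_t$, together with either side of each part, costs at most as much as $A'_t$ and is a column.

Choose the sides of all parts of all pairs by applying Lemma 1 to the restrictions of $d_t/\sqrt\Delta$ to the parts. These vectors have norm at most 1. Then $\Pr[i\in S_t]=x_{it}$ and $\mathbb E|X_i-\ell_i|=O(\sqrt\Delta)$ for every $i$, which gives (3) and (4). □

## Appendix D. Proof of Proposition 4

We reduce from 2-2 Set Splitting with bounded occurrences.

INSTANCE: A ground set $V$ and a family $\mathcal F$ of four-element subsets, such that every element lies in at least one and at most $h$ sets.

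A set $F$ is *split* by $y\in\{-1,1\}^V$ if $y(F)=0$. There are constants $h$ and $\gamma_0>0$ for which it is NP-hard to distinguish instances where some $y$ splits all sets from instances where every $y$ leaves at least $\gamma_0|\mathcal F|$ sets unsplit. The gap result is due to Guruswami [8]; for bounded occurrences, see [4,15]. Instances of both kinds exist, since the reductions produce them.

We first show that there is a sign matrix with $64k$ rows and $k$ columns such that, for every $z\in\{0,\pm2,\pm4\}^k$, at least $4k$ rows $\omega$ satisfy $|\langle\omega,z\rangle|\ge\|z\|/2$.

A uniformly random row has $\mathbb E\langle\omega,z\rangle^2=\|z\|^2$ and $\mathbb E\langle\omega,z\rangle^4\le3\|z\|^4$. By the Paley–Zygmund inequality, it satisfies the requirement with probability at least $3/16$. By Hoeffding's inequality, the probability that fewer than $4k$ of $64k$ independent rows do so is at most $e^{-2k}$. Since $5^ke^{-2k}<1$, a suitable matrix exists. As $k$ is fixed, it can be found by enumeration.

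Append the negatives of its rows to obtain a matrix $W$ with $128k$ rows. Then

$$\sum_r(Wz)_r^+\ge2k\|z\|\qquad\text{for all }z\in\{0,\pm2,\pm4\}^k.\tag{9}$$

The matrix $G$ has a row $(F,r)$ for each $F\in\mathcal F$ and each row $r$ of $W$, so $m_0=128k|\mathcal F|$. It has a column $(v,a)$ for each $v\in V$ and $a\in\{1,\dots,k\}$. The corresponding entry is $W_{ra}$ if $v\in F$, and 0 otherwise. The structural conditions hold with $\Gamma=64h$.

If $y$ splits all sets, put $y_{va}=y_v$. Each $P_{(F,r)}$ is a disjoint union of sets $F\times\{a\}$, so we are in the YES case.

Now suppose that every assignment leaves at least $\gamma_0|\mathcal F|$ sets unsplit. Given signs $y_{va}$, let $z_F=(\sum_{v\in F}y_{va})_{a=1}^k$, and let $n_F\le k$ be the number of its non-zero entries. Then $\sum_Fn_F\ge\gamma_0k|\mathcal F|$ and $\|z_F\|\ge2\sqrt{n_F}\ge2n_F/\sqrt k$. By (9),

$$\sum_i(Gy)_i^+=\sum_F\sum_r(Wz_F)_r^+\ge4\gamma_0k^{3/2}|\mathcal F|=\frac{\gamma_0}{32}\,m_0\sqrt k.$$

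This is the NO case with $\gamma=\gamma_0/32$. □

## Appendix E. Proof of Proposition 5

Let $Z$ be the sum of all budgets. Since profits equal costs, $z_{LP}\le Z$. Use every filler, and give weight $1/2$ to each of the two budget-exhausting columns of every main product. Each row client then has load $2k+(M-2k)=M$, so $z_{LP}=Z$. Moreover, $\sum_js_j=2km_0$, and hence

$$Z\le2km_0(\Gamma k+1)+Mm_0=O(Mm_0).$$

Given signs $y$, call $A_j$ the *intended set* of product $j$ if $y_j=1$, and $A'_j$ if $y_j=-1$. Client $i$ lies in exactly $2k+(Gy)_i/2$ intended sets. In the YES case, the corresponding budget-exhausting columns and all fillers form a campaign with profit $Z$.

In the NO case, consider any campaign. Set $y_j=-1$ if product $j$ goes to all of $A'_j$ and to its private client. Set $y_j=1$ otherwise.

When $y_j=1$, the product makes at most $s_j$ offers, because any $s_j+1$ offers that include a client of $A_j$ exceed the budget. If $\alpha$ of the offers go to $A_j$, the product spends at most $s_j^2+\alpha$ and leaves at least $s_j-\alpha$ unspent. For either sign, therefore, the unspent budget is at least the number of intended offers that are not made.

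For client $i$, the intended offers and the fillers number $M+(Gy)_i/2$. At least $(Gy)_i^+/2$ of these are not made. Each one accounts for a unit of unspent budget, so

$$Z-z_{OP}\ge\tfrac12\gamma\,m_0\sqrt k=\Omega(M^{-3/4})\,Z.\qquad\square$$

## Appendix F. Proof of Proposition 6

Let $Z=\sum_i(2M+|P_i|/2)$, which is at most $3Mm_0$. In a feasible solution of (2), write the weight of the column containing the private client of product $j$ as $(1-y_j)/2$, with $y_j\in[-1,1]$. This column contains no other client. The private clients contribute

$$\sum_js_j\,\frac{1-y_j}2=\sum_i\frac{|P_i|-y(P_i)}2.$$

The load of row client $i$ is at most

$$\min\Big\{M,\ M-\frac{|P_i|}2+\sum_{j\in P_i}\frac{1+y_j}2\Big\}=M+\tfrac12\min\{0,y(P_i)\},$$

and each unit of load earns 2. The total profit is therefore at most

$$Z-\tfrac12\sum_i|y(P_i)|.\tag{10}$$

Whenever $y(P_i)=0$ for all $i$, the profit $Z$ is attained by using all fillers and giving $A_j$ weight $(1+y_j)/2$. Taking $y=0$ shows that $z_{LP}=Z$. In the YES case, the same construction is integral, so $z_{OP}=Z$.

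For opposite rows $i$ and $i'$ we have $(Gy)_i=y(P_i)-y(P_{i'})=-(Gy)_{i'}$. Hence $\sum_i|y(P_i)|\ge\sum_i(Gy)_i^+$. Every campaign has $y\in\{-1,1\}^{n_0}$, so in the NO case (10) gives

$$Z-z_{OP}\ge\tfrac12\gamma\,m_0\sqrt k\ge\frac{\gamma\sqrt k}{6M}\,Z.\qquad\square$$
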